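# The Price of Tuning-Free Per-Sample Clipping: An Exact Exponent for Fixed Weight Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-S, NSGD and DP-PSAC replace the tuned clipping threshold of DP-SGD by a fixed weight function of the per-sample gradient norm. We determine how much any choice of this function can achieve. Suppose that the loss is smooth, the gradient noise is bounded, and the scale of the loss is known only up to a factor $\kappa$. To bring the gradient norm below a fixed fraction $\beta<1$ of the noise bound, the best weight function needs $\Theta(\kappa^{\alpha}\sqrt{d\log(1/\delta)}/\epsilon)$ samples, where $\alpha\in(0,1)$ solves

$$\beta^{1-\alpha}(1+\beta)^{\alpha}=\alpha^{\alpha}(1-\alpha)^{1-\alpha}.$$

The lower bound holds in high dimension. It covers SGD with arbitrary step sizes when privacy noise dominates sampling noise, and arbitrary full-batch optimizers with fewer than $2^d$ steps. A monotonic power-law weight attains it, whereas clipping, Auto-S/NSGD and DP-PSAC pay a factor $\Omega(\kappa)$ for every parameter value. By the Borsuk–Ulam theorem, the same exponent limits every continuous per-sample map from $\mathbb R^d$ to its unit ball in the task of finding a descent direction from full-batch releases. Finally, in the full-batch, high-dimensional setting, $\Theta(\log\log\kappa)$ jointly released weight functions are necessary and sufficient to remove the dependence on $\kappa$.

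## 1 Introduction

Private training of neural networks relies on DP-SGD (Abadi et al. 2016), which limits the influence of each example and then adds Gaussian noise. Many of its variants have the form

$$x_{t+1}=x_t-\frac{\eta_t}{B}\Big(\sum_{i\in \mathcal B_t}w(\|g_{t,i}\|)\,g_{t,i}+\mathcal N(0,\sigma^2I)\Big),\qquad |s\,w(s)|\le1 .$$

Hard clipping takes $w(s)=1/\max(s,C)$, and $C$ has to match the scale of the gradients. To avoid searching for $C$, Bu et al. (2022) and Yang et al. (2022) use $w(s)=1/(s+r)$. Xia et al. (2023) argue that this choice overweights small gradients. Their method, DP-PSAC, uses the non-monotonic weight $w(s)=1/(s+\frac r{s+r})$, and its convergence bound has a non-vanishing term of order $r^{-1/2}$ instead of $r^{-1}$. This raises two questions:

- How accurate can a weight function be when it is not tuned to the scale of the gradients?
- Does non-monotonicity help?

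We multiply the loss by an unknown number in $[1,\kappa]$ and require one weight function to work for all such multiples. Our contributions are as follows.

- We show that the optimal dependence of the sample size on $\kappa$ is $\Theta(\kappa^\alpha)$, with $\alpha$ as in the abstract. A monotonic weight attains it, and the existing weights need $\Omega(\kappa)$. The lower bounds apply in high dimension, to noise-dominated SGD and to full-batch optimizers with subexponentially many steps.
- We show that changing the directions of the per-sample gradients does not help to find a descent direction from full-batch releases. This holds for every continuous bounded map $\mathbb R^d\to\mathbb R^d$ and every decoder.
- We show that, in the same full-batch setting, $K$ jointly released weight functions have optimal exponent $e^{-\Theta(K)}$. The construction uses oscillating weights. Any $K$ of the existing weights have exponent at least $1/(2K)$.

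## 2 Related work

Chen, Wu, and Hong (2020) showed that clipping can be biased under asymmetric noise. Koloskova, Hendrikx, and Stich (2023) identified the bias of hard clipping at threshold $C$ as $\Theta(\min\{\tau,\tau^2/C\})$ under variance $\tau^2$. Nekrasova et al. (2026) give lower bounds for a fixed clipping level under heavier tails. These results concern one rule at a given noise scale. We borrow the use of two-point noise from this line of work, and we optimize over all rules across a range of scales. Huang et al. (2024) add a parameter to the DP-PSAC weight, and our $\Omega(\kappa)$ bound covers that weight too.

Taking powers of gradients is an existing idea; see Powerball (Yuan et al. 2019) and gradient shaping (arXiv:2510.01578). Cox (1985) found the sharp bound on the distance between the mean and the $L_p$-center in terms of the $L_p$ deviation. Our exponent comes from a similar extremal problem for bounded noise. Carmon and Hinder (2024) study the cost of unknown problem parameters in non-private convex optimization. To our knowledge, the optimal weight function under an unknown scale had not been determined.

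Other methods spend privacy budget on choosing a threshold (Andrew et al. 2021; Papernot and Steinke 2022; Joseph and Kulesza 2026), or keep an error-feedback state (Zhang et al. 2024). They lie outside the class of fixed weight functions, and we claim no lower bound for them.

## 3 Preliminary

### 3.1 Notations and Definitions

We minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$, starting from $x_0=0$, and write $g_i=\nabla f_i$.

A *profile* is a Borel function $h:[0,\infty)\to[-1,1]$ with $h(0)=0$. It corresponds to the weight $w(s)=h(s)/s$ and the map $\phi(g)=h(\|g\|)g/\|g\|$. The algorithm is run on the losses $\lambda f_i$, where $\lambda\in[1,\kappa]$ is not known when $h$ is chosen. At step $t=0,\dots,T-1$ it receives

$$\hat g_t=\frac1B\sum_{i\in\mathcal B_t}\phi(\lambda g_i(x_t))+\nu Z_t,\qquad \nu=\frac\sigma B,\quad Z_t\sim\mathcal N(0,I).$$

The batch consists of $B$ draws with replacement, or is a Poisson sample of expected size $B\ge1$, or is the full dataset. We call $n=\sqrt T/\nu$ the *effective sample size*.

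### 3.2 Assumptions

We use the assumptions of Xia et al. (2023), with the initial gap made explicit.

**Assumption 1.** We have $f(x_0)-\inf f\le\Delta$, and $\|\nabla f(x)-\nabla f(x')\|\le(L_0+L_1\|\nabla f(x)\|)\|x-x'\|$ for all $x,x'$.

**Assumption 2.** We have $\|g_i(x)-\nabla f(x)\|\le\tau_0+\tau_1\|\nabla f(x)\|$ for all $i,x$, where $\tau_0>0$ and $0\le\tau_1<1$.

An *instance* is a dataset satisfying both. Let $G^\star=\tau_0/(1-\tau_1)$, fix a target $\mu\in(0,G^\star)$, and put

$$\rho=\tau_0+\tau_1\mu,\quad \beta=\frac\mu\rho,\quad b=\mu+\rho,\quad R=\frac{L_0\Delta}{\mu^2},\quad \bar L=\frac{L_0}{\mu}+L_1,\quad \bar R=\frac{\bar L\Delta}{\mu}.$$

Thus $\beta\in(0,1)$ is the target divided by the noise bound at the target. We assume $R\ge4$ throughout.

**Definition 1.** A run *succeeds* if $\min_{0\le t\le T}\|\nabla f(x_t)\|<\mu$. A method *solves the problem* if it succeeds with probability at least $2/3$ for every instance and every $\lambda\in[1,\kappa]$.

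### 3.3 Review: Existing Weight Functions

Call a profile *standard* if it is continuous, nondecreasing and tends to $1$, and if $h(s)/(s(1-h(s)))$ is nondecreasing. This ratio is read as $\infty$ where $h=1$. It equals $1/(C-s)_+$ for clipping, $1/r$ for Auto-S/NSGD, and $(s+r)/r$ for DP-PSAC. For the weight of Huang et al., normalized to sensitivity one, it is a multiple of $(s+r)/r$. All of these profiles are therefore standard.

## 4 Motivation

### 4.1 The Existing Guarantee Lies above the Noise Level

If $\|\nabla f(x)\|\ge G^\star$, every $g_i(x)$ has norm at most $2\|\nabla f(x)\|$ and a nonnegative component along $\nabla f(x)$. Plain normalization then gives an average whose component along $\nabla f(x)$ is at least $1/2$, for every $\lambda$. Bias can prevent descent only below $G^\star$.

The non-vanishing term in Theorem 2 of Xia et al. is

$$\frac{8\tau_0^2(1+\tau_0)}{3N(\tau_0,\tau_1,r)(1-\tau_1)^3\big(\tau_0+\frac{r(1-\tau_1)}{2\tau_0+r(1-\tau_1)}\big)(2\sqrt r-r)}.$$

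Their constant $N(\tau_0,\tau_1,r)$ is at most $G^\star$. The last two factors of the denominator are at most $1+\tau_0$ and $1$. Hence the term is at least $\frac83G^\star$ for every $r\in(0,1]$, and it leaves the range $\mu<G^\star$ open.

### 4.2 The Profile Must Grow at Every Scale

Consider scalar gradients equal to $b$ or $-ub$, with mean $\mu$. Their frequencies are in the ratio $(\beta+(1+\beta)u):1$. The reweighted average has the correct sign only if

$$h(\lambda ub)<\big(\beta+(1+\beta)u\big)\,h(\lambda b).$$

This must hold at every scale, so $h$ has to grow polynomially. Since $h\le1$, it is then polynomially small at the lowest scale, where it competes with the privacy noise. The critical power is the one for which the line $\beta+(1+\beta)u$ is tangent to $u^\alpha$. This is the unique $\alpha\in(0,1)$ with

$$\beta^{1-\alpha}(1+\beta)^{\alpha}=\alpha^{\alpha}(1-\alpha)^{1-\alpha}.\tag{1}$$

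The point of tangency is $(\omega,y)$, where $y=\beta/(1-\alpha)$ and $\omega=\alpha y/(1+\beta)$; see Lemma 1.

## 5 Optimal Per-Sample Weighting

Define

$$h^\star(s)=\kappa^{-\alpha}\,\psi\big(\min\{s/b,\kappa\}\big),\qquad 
\psi(s)=\begin{cases}(1+\beta)s,&s\le\omega,\\ s^\alpha-\beta,&s\ge\omega.\end{cases}$$

This profile is concave, so its weight is nonincreasing. Subtracting $\beta$ turns the tangency of Section 4.2 into a strict inequality without changing the exponent.

> **Algorithm 1 (Power-law clipping).**
> 1. Set $D=\alpha\beta\kappa^{-\alpha}/16$ and $\eta=D/(\bar L(2+d\nu^2))$.
> 2. For $t=0,\dots,T-1$, form $\hat g_t$ with the profile $h^\star$ and set $x_{t+1}=x_t-\eta\hat g_t$.

Neither the profile nor the learning rate depends on $\lambda$.

### 5.1 Privacy Guarantee

Theorem 1 of Abadi et al. (2016) uses only the bound $\|\phi\|\le1$. It gives constants $c_1,c_2$ such that, for Poisson sampling and $\epsilon<c_1(B/N)^2T$, the choice $\sigma=c_2(B/N)\sqrt{T\log(1/\delta)}/\epsilon$ is $(\epsilon,\delta)$-DP. This is also the calibration of Xia et al., and under it

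$$n=\frac{N\epsilon}{c_2\sqrt{\log(1/\delta)}}.\tag{2}$$

We state the theorems in terms of $n$, so they apply to any other calibration as well.

### 5.2 Convergence Guarantee and Matching Lower Bound

All proofs appear in the appendix.

**Theorem 1.** *Algorithm 1 solves the problem, for any batch size, if $T\ge n^2/d$ and*

$$n\ge\frac{70\sqrt{\bar R\,d}}{\alpha\beta}\,\kappa^{\alpha}.$$

**Theorem 2.** *Let $d\ge1000$, let $h$ be any profile, and let $\Gamma=\kappa^\alpha/\beta$. Suppose that*

$$n\le\frac{\sqrt d}{300}\min\{\Gamma,N\}.$$

*Consider a method of either of the following kinds.*

*(a) The update is $x_{t+1}=x_t-\eta_t\hat g_t$, where $\eta_t\in\mathbb R$ may depend on the instance, on $\lambda$ and on all earlier steps. Either $d\sigma^2\ge1000B$ or the batch is full.*

*(b) The batch is full, $T<2^d$, and $x_{t+1}$ is any randomized function of $\lambda,\hat g_0,\dots,\hat g_t$.*

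*Then for some $\lambda\in[1,\kappa]$ and some instance with convex $f$, the success probability is less than $1/3$. If $h$ is standard, the same holds with $\Gamma=(1-\beta)^2\kappa/\beta$.*

**Corollary 1.** *Fix $\mu$ and the constants in Assumptions 1 and 2. Use the calibration (2), with $d\ge1000$ and $\epsilon\le c_2\sqrt{d\log(1/\delta)}/300$. The smallest sample size at which some method of kind (a) or (b) solves the problem is*

$$N=\Theta\Big(\kappa^{\alpha}\,\frac{\sqrt{d\log(1/\delta)}}{\epsilon}\Big).$$

*With a standard profile, such a method needs $N=\Omega(\kappa\sqrt{d\log(1/\delta)}/\epsilon)$.*

| Relative target $\beta$ | Clipping, Auto-S/NSGD, DP-PSAC | Best weight function |
|---|---|---|
| $\approx0.420$ | $\Omega(\kappa)$ | $\Theta(\kappa^{1/4})$ |
| $(\sqrt2-1)/2\approx0.207$ | $\Omega(\kappa)$ | $\Theta(\kappa^{1/2})$ |
| $\approx0.083$ | $\Omega(\kappa)$ | $\Theta(\kappa^{3/4})$ |

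Table 1: Dependence of the sample size on $\kappa$ in Corollary 1.

**Remark 1.** The upper and lower bounds differ by a factor $O(\sqrt{\bar R}/\alpha)$, which does not depend on $\kappa,d,\epsilon,\delta$. In this setting a non-monotonic weight can therefore improve on $h^\star$ by at most a constant factor.

**Remark 2.** The condition $d\sigma^2\ge1000B$ says that privacy noise dominates sampling noise. The regime $T\gtrsim n^2/d$ in Corollary 1 of Xia et al. corresponds to $d\sigma^2\gtrsim B^2$. Part (b) includes momentum and Adam applied to the released gradients. The individual losses of the hard instance are smooth but need not be convex.

### 5.3 Maps That Change the Direction

Layer-wise, coordinate-wise and spectral clipping do not preserve the direction of a gradient. A general map could also send different scales to different directions and let a decoder separate them. The Borsuk–Ulam theorem shows that this does not improve the exponent for finding a descent direction.

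**Theorem 3.** *Let $\phi:\mathbb R^d\to\mathbb R^d$ be continuous with $\|\phi\|\le1$. Consider any procedure that sees $T$ independent copies of $\frac1N\sum_i\phi(\lambda g_i)+\nu Z$ and outputs a vector $v$. There are $\lambda\in[1,\kappa]$ and vectors $g_1,\dots,g_N$, whose mean $\bar g$ satisfies $\|\bar g\|=\mu$ and $\|g_i-\bar g\|\le\rho$, such that*

$$\Pr[\langle v,\bar g\rangle>0]\le\frac12+n\Big(2\beta\kappa^{-\alpha}+\frac3N\Big).$$

*Conversely, with $h^\star$ and $n\ge16\kappa^\alpha/(\alpha\beta)$, the average of the copies has positive inner product with $\bar g$ with probability at least $0.84$, for all such data and all $\lambda\in[1,\kappa]$.*

### 5.4 Several Weight Functions

The situation changes when the output has more than $d$ coordinates. A *$K$-profile* is a Borel map $h:[0,\infty)\to\mathbb R^K$ with $h(0)=0$ and $\|h\|\le1$. At each step the optimizer receives the $K\times d$ matrix

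$$\frac1N\sum_{i=1}^Nh(\lambda\|g_i\|)\frac{g_i^\top}{\|g_i\|}+\nu Z_t,$$

where $Z_t$ has independent standard normal entries. Each summand has Frobenius norm at most one, so the privacy guarantee is unchanged.

**Theorem 4.** *There are $c,C>0$ depending only on $\beta$, and $C'$ depending only on $\beta,\tau_1,\bar R$, with the following properties.*

*(i) Let $d\ge1000$, $\Gamma=\kappa^{\exp(-CK)}$ and $n\le\frac{\sqrt d}{300}\min\{\Gamma,N/K\}$. Then no $K$-profile with an optimizer of kind (b) solves the problem. If every component of $h$ is a multiple of a standard profile, the same holds with $\Gamma=(1-\beta)\kappa^{1/(2K)}$.*

*(ii) If $C\le K\le d$ and $n\ge C'\sqrt d\,\kappa^{\exp(-cK)}$, some $K$-profile and some optimizer that does not know $\lambda$ solve the problem with $T\le18\bar R+1$.*

**Remark 3.** Suppose that $n\le N$ and that $d$ is at least a large constant times $\log^2\kappa$. As $\kappa\to\infty$, an effective sample size of $O(\sqrt d)$ then requires $K=\Omega(\log\log\kappa)$, and $K=O(\log\log\kappa)$ suffices. Standard profiles require $K=\Omega(\log\kappa)$. This is an asymptotic statement, since our constant $c$ is a small multiple of $\beta^2$.

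## 6 Conclusion

In the settings of Theorem 2, a fixed weight function avoids tuning only at a polynomial cost in the uncertainty about the gradient scale. Equation (1) gives the exact exponent. A monotonic weight attains it and the existing weights do not. When several weights are released together in the full-batch setting, an oscillating construction makes the exponent exponentially small in their number. The exact exponent for $K\ge2$ and the optimal dependence on $\bar R$ remain open.

## Appendix A: Prerequisite Lemmas

**Lemma 1.** *Equation (1) has a unique root $\alpha\in(0,1)$. The line $\beta+(1+\beta)u$ is tangent to $u^\alpha$ at $u=\omega$, where both equal $y$. Moreover, $\omega\le1/e$, $\frac14\le y<1$ and $\mu+\omega b=y\rho$.*

*Proof.* The function

$$\alpha\mapsto(1-\alpha)\ln\frac{\beta}{1-\alpha}+\alpha\ln\frac{1+\beta}{\alpha}$$

is concave, negative at $0$ and positive at $1$, so it has exactly one root. At the root, $(\alpha/(1+\beta))^\alpha=y^{1-\alpha}$, which gives $\omega^\alpha=y$. By the definitions, $\beta+(1+\beta)\omega=y$ and $\alpha\omega^{\alpha-1}=1+\beta$. This proves tangency, and multiplying the first identity by $\rho$ gives $\mu+\omega b=y\rho$.

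Next, $\omega^{1-\alpha}=\alpha/(1+\beta)\le e^{\alpha-1}$, so $\omega\le1/e$ and $y<1$. The tangent lies above $u^\alpha$ at $u=1/e$, so $2-\alpha\le e^{1-\alpha}\le1+(e+1)\beta$. Hence $1-\alpha\le4\beta$, that is, $y\ge1/4$. ∎

Call a law on $\mathbb R^k$ *admissible* if its mean has norm $\mu$ and its support lies within distance $\rho$ of the mean. Its *drift* at scale $\lambda$ is $\mathbb E\,\phi(\lambda g)$. For a profile or a $K$-profile, we extend $h$ to an odd function on $\mathbb R$ and use $\phi=h$ with $k=1$. Mixtures of admissible laws with the same mean are admissible.

For a unit vector $u$ and $\|a\|\le\omega b$, let

$$P_{u,a}=\frac{\delta_a+y\,\delta_{a'}}{1+y},\qquad a'=\mu u+\frac{\mu u-a}{y}.$$

Its mean is $\mu u$. Since $\|a-\mu u\|\le y\rho$, it is admissible and $\|a'\|\le b$.

**Lemma 2.** *Let $\phi:\mathbb R^k\to\mathbb R^k$ be odd with $\|\phi\|\le1$, and continuous if $k\ge2$. At some $\lambda\in[1,\kappa]$, some admissible law with at most four atoms has drift of norm at most $4\beta\kappa^{-\alpha}$.*

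*Proof.* Let $M(s)=\sup_{\|g\|\le s}\|\phi(g)\|$.

*Case 1: $M(\lambda\omega b)>yM(\lambda b)$ for some $\lambda\in[1,\kappa]$.* Choose $a$ with $\|a\|\le\omega b$ such that $v=\phi(\lambda a)$ has $\|v\|>yM(\lambda b)$. Let $F(u)$ be the drift of $P_{u,a}$. For every unit vector $u$,

$$(1+y)\langle v,F(u)\rangle\ge\|v\|\big(\|v\|-yM(\lambda b)\big)>0.$$

The Borsuk–Ulam theorem states that a continuous map $S^{k-1}\to\mathbb R^{k-1}$ takes the same value at some pair of antipodal points. Apply it to $u\mapsto F(u)/\langle v,F(u)\rangle$, whose values lie in an affine hyperplane. For $k=1$ this map is constant, so continuity of $\phi$ is not needed.

We obtain $u$ such that $F(u)$ is a positive multiple of $F(-u)$. The law $P_{u,-a}$ is the reflection of $P_{-u,a}$, so its drift is $-F(-u)$. A mixture of $P_{u,a}$ and $P_{u,-a}$ therefore has drift zero.

*Case 2: otherwise.* Let $J=\lfloor\ln\kappa/\ln(1/\omega)\rfloor$. Applying $M(\lambda\omega b)\le yM(\lambda b)$ with $\lambda=\omega^{-1},\dots,\omega^{-J}$ gives

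$$M(b)\le y^J\le\kappa^{-\alpha}/y\le4\kappa^{-\alpha}.$$

Take $\lambda=1$ and any unit vector $u$. Put mass $\mu/b\le\beta$ at $bu$ and the rest at $0$. This law is admissible and has the required drift. ∎

**Lemma 3.** *Let $h$ be a $K$-profile, $\vartheta=\frac{1-y}{1+y}$ and $\gamma=\vartheta^K/(K\log_2(1/\omega))$. At some $\lambda\in[1,\kappa]$, some admissible law on $\mathbb R$ with at most $2K+2$ atoms has drift of norm at most $m=2\kappa^{-\gamma}$.*

*Proof.* We may assume $m<1$. Let $\mathcal D_\lambda$ be the convex hull of the drifts of the laws $P_{1,a}$. By Carathéodory's theorem, it suffices to show that some $\mathcal D_\lambda$ meets $m\mathbb B$, where $\mathbb B$ is the closed unit ball. Suppose that none does.

Define the nested symmetric convex bodies $A_s=\overline{\mathrm{conv}}\,h([-s,s])+m\mathbb B$. Fix $\lambda$. By separation, some unit vector $v$ satisfies $\langle v,\cdot\rangle\ge m$ on $\mathcal D_\lambda$. Put $M_s=\sup_{|z|\le s}\langle v,h(z)\rangle$. For all $|a|\le\omega b$ we have $\langle v,h(\lambda a)\rangle+yM_{\lambda b}\ge m$. Since $h$ is odd,

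$$H:=\max_{A_{\lambda\omega b}}\langle v,\cdot\rangle=M_{\lambda\omega b}+m\le yM_{\lambda b}.$$

Hence some $x\in A_{\lambda b}$ has $\langle v,x\rangle\ge H/y$. The set $(1-\vartheta)x+\vartheta A_{\lambda\omega b}$ lies in $A_{\lambda b}$. On this set $\langle v,\cdot\rangle\ge(1-\vartheta)H/y-\vartheta H=H$, so it meets $A_{\lambda\omega b}$ in a null set. It follows that

$$\mathrm{vol}(A_{\lambda b})\ge(1+\vartheta^K)\,\mathrm{vol}(A_{\lambda\omega b})\ge2^{\vartheta^K}\mathrm{vol}(A_{\lambda\omega b}).$$

Apply this with $\lambda=\omega^{-j}$ for $j=0,\dots,J$, where $J$ is as in Lemma 2. All the bodies lie between $m\mathbb B$ and $2\mathbb B$. Therefore $2/m\ge2^{(J+1)\vartheta^K/K}>\kappa^\gamma$, a contradiction. ∎

**Lemma 4.** *(i) For a standard profile, at some $\lambda\in[1,\kappa]$, some admissible law with at most three atoms has drift of absolute value at most $4\beta/((1-\beta)^2\kappa)$.*

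*(ii) For a $K$-profile whose components are multiples of standard profiles, at some $\lambda\in[1,\kappa]$, the uniform law on $\{\mu-\rho,\mu+\rho\}$ has drift of norm at most $\kappa^{-1/(2K)}/(1-\beta)$.*

*Proof.* (i) Let $a=(\rho-\mu)/2$ and $p=(1+\beta)/2$. The law $(\delta_{-a}+p\delta_b)/(1+p)$ is admissible with mean $\mu$. If $h(\kappa a)\ge p$, its drift at scale $\kappa$ is nonpositive, and a mixture with $\delta_\mu$ has drift zero.

Otherwise $h/(1-h)\le2/(1-\beta)$ at the point $\kappa a$, and so

$$h(\mu)\le\frac{\mu}{\kappa a}\cdot\frac2{1-\beta}=\frac{4\beta}{(1-\beta)^2\kappa}.$$

For $\mu\le\kappa a$ this follows from the definition of a standard profile. For $\mu>\kappa a$ the right side exceeds one. Now take $\delta_\mu$ and $\lambda=1$.

(ii) Write the components as $a_kh_k$ with $h_k$ standard, so that $\sum_k a_k^2\le1$. Let $h_k(s_k)=1/2$. The definition of a standard profile gives $h_k(s)\le s/s_k$ and $1-h_k(s)\le s_k/s$ for all $s>0$.

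For $\lambda=\kappa^{j/K}$ with $j=0,\dots,K$, the open intervals $(\lambda\rho\kappa^{-1/(2K)},\lambda\rho\kappa^{1/(2K)})$ are disjoint. One of them contains no $s_k$. For that $\lambda$ and every $k$,

$$0\le\frac{h_k(\lambda b)-h_k(\lambda(\rho-\mu))}2\le\frac12\min\Big\{\frac{\lambda b}{s_k},\frac{s_k}{\lambda(\rho-\mu)}\Big\}\le\frac{\kappa^{-1/(2K)}}{1-\beta}.\qquad∎$$

**Lemma 5.** *An admissible law with $A$ atoms can be replaced by an admissible empirical law of $N$ points with the same mean, changing the drift by at most $2(A-1)/N$.*

*Proof.* Take $\lfloor Np_j\rfloor$ copies of the atom of mass $p_j$. At most $A-1$ points remain to be placed. Put them all at the average of the atoms weighted by the fractional parts of $Np_j$. This preserves the mean, stays in the convex hull of the support, and moves mass at most $(A-1)/N$. ∎

**Lemma 6.** *Let $d\ge1000$. Suppose that $z_1,\dots,z_N\in\mathbb R$ have an admissible empirical law whose drift at some $\lambda\in[1,\kappa]$ has norm at most $m$, where $nm\le\sqrt d/30$. Then every method of kind (a) or (b) succeeds with probability less than $1/3$ at this scale, on some instance with convex $f$. For kind (b), $h$ may be a $K$-profile.*

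*Proof.* Changing all signs if necessary, assume that the mean is $\mu$. Let $\ell=\mu/L_0$, and let $H$ be the Huber function with $H(0)=0$ and $\nabla H(x)=x/\max\{\ell,\|x\|\}$. For $\|\theta\|\le R\ell$, set

$$f_i(x)=z_iH(x-\theta).$$

Then $f=\mu H(\cdot-\theta)$ is nonnegative, convex and $L_0$-smooth, with $f(0)\le\mu R\ell=\Delta$. Assumption 2 holds because $\|g_i-\nabla f\|\le\rho\|\nabla H\|\le\tau_0+\tau_1\|\nabla f\|$.

A run succeeds exactly when it enters the open ball $U$ of radius $\ell$ around $\theta$. Outside $U$ we have $g_i(x)=z_ie$, where $e=(x-\theta)/\|x-\theta\|$.

**Kind (a).** Take $\|\theta\|=R\ell$ and let $Q=\nu\sqrt{d-3}$. Then $\sqrt Tm/Q\le1/29$ and $\nu\le Q/31$. We show that $1/\|x_t-\theta\|$ is nearly a supermartingale.

Condition on the past, with $x_t\notin U$. We have $\hat g_t=Se+\nu Z_t$, where $|\mathbb ES|\le m$. Put $Y=S+\nu\langle Z_t,e\rangle$.

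For a full batch, $S$ is constant. Otherwise $B^{-1/2}\le Q/31$, and $B(S-\mathbb ES)$ is a sum of independent centered variables bounded by $2$, with total variance at most $B$. Its fourth moment is at most $4B+3B^2\le7B^2$. In both cases,

$$(\mathbb EY^4)^{1/4}\le\frac Q{29}+(7^{1/4}+3^{1/4})\frac Q{31}\le\frac Q7.\tag{3}$$

Let $\chi=\eta_t/\|x_t-\theta\|$. We may assume $\chi\ne0$, since otherwise the iterate does not move. Then

$$\frac{\|x_t-\theta\|}{\|x_{t+1}-\theta\|}=\big((1-\chi Y)^2+\chi^2\nu^2W\big)^{-1/2},$$

where $W$ is a chi-squared variable with $d-1$ degrees of freedom, independent of $Y$. The right side is concave in $1/W$, and $\mathbb E[1/W]=1/(d-3)$. By Jensen's inequality its expectation is at most $\mathbb EF(\chi Y)$, where

$$F(u)=((1-u)^2+q^2)^{-1/2},\qquad q=|\chi|Q.$$

With $p=1+q^2$, we claim that for all real $u$,

$$F(u)\le p^{-1/2}+p^{-3/2}\big(u+8u^2+8|u|^3/q\big).\tag{4}$$

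If $|u|\le\sqrt p/2$, then $1/F(u)\ge\sqrt p-|u|\ge\sqrt p/2$. Hence $F''\le2F^3\le16p^{-3/2}$ on this interval, and Taylor's theorem gives (4). If $|u|>\sqrt p/2$, then $u+8u^2\ge0$ and $F(u)\le1/q\le8p^{-3/2}|u|^3/q$, which again gives (4).

The mean value theorem gives $p^{-1/2}\le1-\frac12q^2p^{-3/2}$. Combining this with (3), (4) and $\frac8{49}+\frac8{343}<\frac14$, we obtain

$$\mathbb EF(\chi Y)\le1+p^{-3/2}\Big(|\chi|m-\frac{\chi^2Q^2}4\Big)\le1+\frac{m^2}{Q^2}.$$

Thus $(1+m^2/Q^2)^{-t}\,\ell/\|x_t-\theta\|$, stopped on entering $U$, is a nonnegative supermartingale starting at $1/R$. The success probability is at most $e^{Tm^2/Q^2}/R\le e^{1/841}/4<1/3$.

**Kind (b).** Draw $\theta$ uniformly from the ball of radius $R\ell$. Modify the releases to be pure noise inside $U$, which does not change the success probability. Let $P$ be the joint law of $\theta$, the optimizer's randomness and the releases. Let $P_0$ be the corresponding law when all releases are pure noise.

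By the chain rule, $\mathrm{KL}(P\|P_0)\le Tm^2/(2\nu^2)=n^2m^2/2$. Under $P_0$ the iterates are independent of $\theta$, so the success event $E$ has $P_0(E)\le(T+1)R^{-d}\le R^{-d/2}$. Data processing gives $\mathrm{KL}(P\|P_0)\ge P(E)\ln(1/P_0(E))-\ln2$. Therefore

$$P(E)\le\frac{n^2m^2+2\ln2}{d\ln R}<\frac13,$$

and the same bound holds for some fixed $\theta$. ∎

**Lemma 7.** *Let $g_1,\dots,g_N$ have mean $Ge$, where $\|e\|=1$ and $G\ge\mu$, and suppose that $\|g_i-Ge\|\le\tau_0+\tau_1G$. For the profile $h^\star$ and every $\lambda\in[1,\kappa]$,*

$$\frac1N\sum_i\langle\phi(\lambda g_i),e\rangle\ge D=\frac{\alpha\beta}{16}\kappa^{-\alpha}.$$

*Proof.* By Lemma 1, $\psi$ is continuously differentiable, increasing and concave. Hence $k(s)=h^\star(\lambda s)$ is nondecreasing and $k(s)/s$ is nonincreasing. We first show that

$$Yk(b)-k(a)\ge2D\qquad\text{for }0\le a\le\rho-\mu,\quad Y=\frac{\mu+a}\rho.\tag{5}$$

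Put $u=a/b<1$, so that $u^\alpha\le Y=\beta+(1+\beta)u\le1$. We need $X:=Y(\lambda^\alpha-\beta)-\psi(\lambda u)\ge\alpha\beta/8$. We use the inequality $1-u^\alpha\ge\alpha(1-u)$ and distinguish three cases.

- If $u\le\omega$, the tangent to $\psi$ at $\lambda\omega$ gives $\psi(\lambda u)\le\lambda^\alpha Y-\beta$. Hence $X\ge\beta(1-Y)\ge\beta(1-\omega^\alpha)\ge\alpha\beta/8$.
- If $\omega<u\le7/8$, then $X=\lambda^\alpha(Y-u^\alpha)+\beta(1-Y)\ge\beta(1-u^\alpha)\ge\alpha\beta/8$.
- If $u>7/8$, the same identity and Taylor's theorem at $\omega$ give $X\ge Y-u^\alpha\ge\frac12\alpha(1-\alpha)(u-\omega)^2\ge\alpha\beta/8$. Here we used $1-\alpha\ge\beta$ and $\omega\le3/8$.

This proves (5), which also implies $k(b)\ge2D$.

Now let $\rho'=\tau_0+\tau_1G$ and $b'=G+\rho'$, and define the affine function

$$A(z)=D+(k(b')-D)\frac{z-G}{\rho'}.$$

For $0\le a\le\rho-\mu$ we have $a\le\tau_0$. Thus $(G+a)/(\tau_0+\tau_1G)$ is nondecreasing in $G$, and so it is at least $Y$. By (5),

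$$-A(-a)\ge(k(b)-D)Y-D\ge k(a).\tag{6}$$

Let $z_i=\langle g_i,e\rangle$, and note that $|z_i|\le\|g_i\|\le b'$. If $z_i<0$, then $|z_i|\le\rho'-G\le\rho-\mu$, so (6) gives

$$\langle\phi(\lambda g_i),e\rangle\ge-k(|z_i|)\ge A(z_i).$$

If $z_i\ge0$, then $\langle\phi(\lambda g_i),e\rangle\ge z_ik(b')/b'\ge A(z_i)$, because $A(0)\le0$ and $A(b')=k(b')$. Averaging over $i$ gives the lower bound $A(G)=D$. ∎

## Appendix B: Detailed Proofs of the Main Results

Integrating Assumption 1 shows that, whenever $G=\|\nabla f(x)\|\ge\mu$,

$$f(x-v)\le f(x)-\langle\nabla f(x),v\rangle+\tfrac12\bar LG\|v\|^2\qquad\text{for all }v.\tag{7}$$

### B.1 The proof of Theorem 1

All three sampling schemes satisfy $\mathbb E_t\|\hat g_t\|^2\le2+d\nu^2$. While $G=\|\nabla f(x_t)\|\ge\mu$, Lemma 7 and (7) give

$$\mathbb E_tf(x_{t+1})\le f(x_t)-\eta DG+\tfrac12\bar LG\eta^2(2+d\nu^2)\le f(x_t)-\tfrac12\eta D\mu.$$

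Summing over the steps before the first success gives $\frac12T\eta D\mu\Pr[\text{failure}]\le\Delta$. Since $T\ge n^2/d$,

$$\Pr[\text{failure}]\le\frac{2\bar R}{D^2}\Big(\frac2T+\frac d{n^2}\Big)\le\frac{6\bar Rd}{D^2n^2}\le\frac{6\cdot16^2}{70^2}<\frac13.\qquad∎$$

### B.2 The proofs of Theorem 2 and Corollary 1

Apply Lemma 2 with $k=1$, or Lemma 4(i) for the statement about standard profiles. Lemma 5 then gives $N$ points whose drift has absolute value at most $m=4/\Gamma+6/N$. The hypothesis implies $nm\le\sqrt d/30$, so Lemma 6 proves Theorem 2.

In the corollary, the condition on $\epsilon$ is equivalent to $n\le\sqrt d\,N/300$. Theorem 2 therefore forces $n>\sqrt d\,\Gamma/300$. For the upper bound, use Theorem 1 with full batches and sufficiently large $T$, which is a method of kind (a). ∎

### B.3 The proof of Theorem 3

Apply Lemmas 2 and 5 to the odd map $(\phi(g)-\phi(-g))/2$. We obtain $\lambda$ and admissible data $(g_i)$ such that the averages of $\phi(\lambda g_i)$ and $\phi(-\lambda g_i)$ differ by at most $2m$, where $m=4\beta\kappa^{-\alpha}+6/N$.

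The observations for $(g_i)$ and for $(-g_i)$ have KL divergence at most $2n^2m^2$. By Pinsker's inequality, their total variation distance is at most $nm$. No output is correct for both datasets, so on one of them the success probability is at most $(1+nm)/2$.

For the converse, Lemma 7 shows that the component of the average along $\bar g$ is Gaussian with mean at least $D$ and standard deviation $1/n\le D$. ∎

### B.4 The proof of Theorem 4

**Part (i).** The exponent in Lemma 3 is at least $e^{-CK}$ for a suitable $C=C(\beta)$. Lemma 3 or Lemma 4(ii), followed by Lemma 5, gives drift of norm at most $m=2/\Gamma+6K/N$. Then $nm\le\sqrt d/30$, and Lemma 6 applies.

**Part (ii).** The idea is to label dyadic scales by nearly orthogonal vectors. A label is reused only after the profile has grown enough to make its earlier uses negligible.

*The profile.* Let $\zeta=\beta/160$, $P=\lfloor e^{\zeta^2K/4}\rfloor$ and $\gamma=\log_2(1/\zeta)/P$. With $c=\zeta^2/8$ and $C$ large enough, $K\ge C$ implies $\gamma\le\min\{\frac14,e^{-cK}\}$.

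By Hoeffding's inequality, two independent uniform vectors in $\{\pm K^{-1/2}\}^K$ have inner product exceeding $\zeta$ in absolute value with probability at most $2e^{-\zeta^2K/2}$. The usual union bound gives unit vectors $v_0,\dots,v_{P-1}$ with $|\langle v_k,v_l\rangle|\le\zeta$ for $k\ne l$. Extend this sequence periodically.

Let $s_j=2^j\tau_0$ and $J=\lceil\log_2(2\kappa/(1-\tau_1))\rceil$. For $s\le s_J$, let $k\ge0$ be the least index with $s\le s_k$, and set

$$h(s)=2^{\gamma(k-J)}\frac s{s_k}v_k.$$

For $s>s_J$, set $h(s)=v_J$. This is a $K$-profile.

*The decoders.* For $0\le j\le J$, put

$$q_j=\sum_{l=0}^j2^{\,l-j+\gamma(J-l)}v_l,\qquad\text{so that}\quad\|q_j\|\le2\Big(\frac{4\kappa}{1-\tau_1}\Big)^\gamma.$$

For $s\le s_j$, and $k\le j$ as above,

$$\langle q_j,h(s)\rangle=\frac s{s_k}\sum_{l=0}^j2^{\,l-j+\gamma(k-l)}\langle v_l,v_k\rangle.$$

The term $l=k$ contributes $s/s_j$. Since $\gamma\le1/4$, each exponent satisfies

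$$l-j+\gamma(k-l)=-(1-\gamma)(j-l)-\gamma(j-k)\le-\tfrac12(j-l)-\gamma|k-l|.$$

For $l\ne k$, either $|\langle v_l,v_k\rangle|\le\zeta$, or $|k-l|\ge P$ and hence $2^{-\gamma|k-l|}\le\zeta$. Summing the geometric series gives

$$\big|\langle q_j,h(s)\rangle-\min\{1,s/s_j\}\big|\le4\zeta\tag{8}$$

for all $s\le s_j$. When $j=J$, (8) holds for all $s$.

*The optimizer.* Let $T=\lfloor18\bar R\rfloor+1$. Given the released matrix $Y$, compute $u_j=Y^\top q_j$. Choose the largest $j$ with $\|u_j\|\ge\beta/8$, and move a distance $1/(3\bar L)$ in the direction $-u_j$. If there is no such $j$, do not move.

A standard Gaussian $K\times d$ matrix has operator norm above $\sqrt K+\sqrt d+a$ with probability at most $e^{-a^2/2}$ (Davidson and Szarek 2001). Take $a=\sqrt{2\ln(3T)}$, and recall that $K\le d$ and $\nu=\sqrt T/n$. For $C'$ large enough, with probability at least $2/3$ we have $\|\nu Z_t^\top q_j\|\le\zeta$ for all $t<T$ and all $j$. We work on this event.

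Suppose that $\nabla f(x_t)=Ge$ with $\|e\|=1$ and $G\ge\mu$. All scaled gradients have norm at most $S=\lambda(\tau_0+(1+\tau_1)G)$. We also have $S\ge s_0$ and $\lambda G/S\ge\beta/2$.

- Suppose that $S\le s_J$, and let $k$ be the least index with $S\le s_k$, so that $s_k\le2S$. By (8), $\|u_j-\lambda Ge/s_j\|\le5\zeta$ for all $j\ge k$. In particular $\|u_k\|\ge\beta/4-5\zeta\ge\beta/8$, so the chosen index $j$ is at least $k$. It satisfies $\langle u_j,e\rangle\ge\|u_j\|-10\zeta\ge\|u_j\|/2$.
- Suppose that $S>s_J$. Since $s_J\ge2\kappa G^\star$, we have $G>G^\star$. Thus $\langle g_i,e\rangle\ge0$ for all $i$, and $\lambda G/S\ge1/2$. By (8), $u_J$ lies within $5\zeta$ of $\frac1N\sum_i\lambda g_i/\max\{s_J,\lambda\|g_i\|\}$. That vector has norm at most $1$ and component at least $1/2$ along $e$. Hence $J$ is chosen and $\langle u_J,e\rangle\ge\|u_J\|/3$.

In both cases (7) shows that $f$ decreases by at least $\mu/(18\bar L)$. Since $T\mu/(18\bar L)>\Delta$, this cannot happen at all $T$ steps, so the run succeeds. ∎
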